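# A short proof of identifiability in the double logistic model for positive-unlabeled data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the double logistic model for positive and unlabelled data, the probability of observing a label is a product of two logistic functions of the features. Furmańczyk, Mielniczuk, Rejchel and Teisseyre base joint estimation in this model on the theorem that the product determines both factors up to their order. We give an elementary proof of this theorem, consisting of one algebraic identity and one count of exponents. The proof treats all dimensions at once, does not separate slopes from intercepts, and needs no case analysis of the parameters. It covers every model in which the product is not constant. When the product is constant, identifiability fails.

## 1 Introduction

In positive unlabelled (PU) learning only some of the positive observations carry a label, and the others are mixed with the negative ones. A medical register, for instance, marks the diagnosed patients but does not tell undiagnosed patients from healthy people. Elkan and Noto [3] studied the problem under the Selected Completely at Random (SCAR) assumption, which gives all positive observations the same chance of being labelled. Later work lets this chance, called the propensity score, depend on the features [1, 5]. The data then reveal only the product of the propensity score and the posterior probability of the positive class.

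Furmańczyk, Mielniczuk, Rejchel and Teisseyre [4, Theorem 1] showed that the two factors can be recovered up to their order when both are logistic. This theorem underlies their consistency result for joint maximum likelihood estimation. The same statement was given earlier by Shajarisales, Spirtes and Zhang [8]. Tomo, Eguchi and Yoneoka [9] extended it to more general supports and pointed out that constant products must be excluded.

The present note contributes a short proof. Firstly, we rewrite the equality of two double logistic models as an identity between products of two-term exponential sums. Secondly, we observe that, unless the models have the same factors, the exponents on the two sides must have equal sums. Everything in this equation cancels except for one slope, which was chosen to be nonzero.

Section 2 fixes the notation, and Section 3 contains the theorem and its proof. Earlier results and other routes to the theorem are discussed in Section 4, and Section 5 concludes. A corollary on the expected log-likelihood is proved in the Appendix.

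## 2 Background

We use the notation of [4]. Let $X\in\mathbb R^p$ be the feature vector, $Y\in\{0,1\}$ the class and $S\in\{0,1\}$ the indicator of being labelled. Only $(X,S)$ is observed, and $S=1$ implies $Y=1$. Hence the posterior probability $y(x)=P(Y=1\mid x)$, the propensity score $e(x)=P(S=1\mid Y=1,x)$ and the observable function $s(x)=P(S=1\mid x)$ satisfy $s(x)=y(x)e(x)$.

Let $\sigma(u)=1/(1+e^{-u})$. For $\tilde\beta=(\beta_0,\beta^T)^T$ and $\tilde\gamma=(\gamma_0,\gamma^T)^T$ in $\mathbb R^{p+1}$ put

$$
s_{\tilde\beta,\tilde\gamma}(x)=\sigma(\beta_0+\beta^Tx)\,\sigma(\gamma_0+\gamma^Tx).
$$

The *double logistic model* assumes that

$$
y(x)=\sigma(\beta_0^*+\beta^{*T}x),\qquad e(x)=\sigma(\gamma_0^*+\gamma^{*T}x), \tag{1}
$$

so that $s=s_{\tilde\beta^*,\tilde\gamma^*}$. Within this model SCAR corresponds to $\gamma^*=0$.

## 3 Joint identification of posterior probability and propensity score function

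We prove the following result.

**Theorem 1.** *Assume (1), with at least one of the slope vectors $\beta^*,\gamma^*$ nonzero. If $s_{\tilde\beta,\tilde\gamma}(x)=s(x)$ for all $x\in\mathbb R^p$, then $(\tilde\beta,\tilde\gamma)$ equals $(\tilde\beta^*,\tilde\gamma^*)$ or $(\tilde\gamma^*,\tilde\beta^*)$.*

The condition on the slopes is absent from the statement in [4], but it is necessary, as noted in [9]. Indeed, if $\beta^*=\gamma^*=0$, then $s$ is a constant $s_0\in(0,1)$. Every $q\in(s_0,1)$ then gives a factorisation $s_0=q\cdot(s_0/q)$ into two values of $\sigma$. Thus Theorem 1 covers exactly those parameters for which the conclusion of [4, Theorem 1] is true. In particular, the slopes may be equal, opposite or proportional, and one of them may vanish.

The only tool is a substitute for the degree of a polynomial. For a real function $f$ which is nonzero for all large $|t|$, let

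$$
m(f)=\lim_{t\to+\infty}\frac1t\log\left|\frac{f(t)}{f(-t)}\right|,
$$

provided that the limit exists and is finite. Clearly $m(fg)=m(f)+m(g)$ whenever the right-hand side is defined.

**Lemma 1.** *Let $f(t)=Ue^{ut}+Ve^{vt}$, where $u,v,U,V$ are real, $UV\neq0$ and $f(0)\neq0$. Then $m(f)=u+v$.*

*Proof.* For large $t$ we have

$$
\frac{f(t)}{f(-t)}=e^{(u+v)t}\,\frac{Ue^{ut}+Ve^{vt}}{Ve^{ut}+Ue^{vt}} .
$$

We may take $u\ge v$. The last fraction tends to $U/V\ne0$ if $u>v$, and it equals $1$ if $u=v$. ∎

*Proof of Theorem 1.* By symmetry assume $\beta^*\neq0$. Consider the following functions of $x$:

$$
A=e^{-\beta_0-\beta^Tx},\quad B=e^{-\gamma_0-\gamma^Tx},\quad C=e^{-\beta_0^*-\beta^{*T}x},\quad D=e^{-\gamma_0^*-\gamma^{*T}x}.
$$

The hypothesis reads $(1+A)(1+B)=(1+C)(1+D)$. It suffices to show that $A\equiv D$ or $B\equiv D$, since cancelling $1+D$ then matches the other two functions. The hypothesis gives $A+B-D=C+CD-AB$. Substituting this into $(A-D)(B-D)=AB-D(A+B-D)$, we obtain

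$$
(A-D)(B-D)=(1+D)(AB-CD). \tag{2}
$$

Suppose that $A\not\equiv D$ and $B\not\equiv D$. Each of the sets $\{A=D\}$ and $\{B=D\}$ is then empty or a hyperplane, so some point $x_0$ lies in neither. By (2), none of the four factors in (2) vanishes at $x_0$.

On the line $x=x_0-t\beta^*$ the functions $A,B,C,D$ are positive multiples of $e^{at},e^{bt},e^{ct},e^{dt}$ for some reals $a,b,c,d$, where $c=\beta^{*T}\beta^*>0$. Applying $m$ to (2) and Lemma 1 to each factor, we get

$$
(a+d)+(b+d)=(0+d)+\big((a+b)+(c+d)\big).
$$

Hence $c=0$, a contradiction. ∎

Identity (2) has a simple origin. The hypothesis says that the quadratics $(z-A)(z-B)$ and $(z-C)(z-D)$ agree at $z=-1$. Their difference is therefore $(1+z)(AB-CD)$, and (2) is its value at $z=D$.

For estimation one needs the theorem when the two functions are known to agree only almost surely. As in [4], consider the expected log-likelihood

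$$
Q(\tilde\beta,\tilde\gamma)=E\big[S\log s_{\tilde\beta,\tilde\gamma}(X)+(1-S)\log\big(1-s_{\tilde\beta,\tilde\gamma}(X)\big)\big]\in[-\infty,0].
$$

Standard arguments give the following consequence, versions of which appear in [4, Lemma 1] and [9, Proposition 5.1 and Corollary 5.3].

**Corollary 1.** *Assume (1), with $(\beta^*,\gamma^*)\neq(0,0)$.*

*(i) The conclusion of Theorem 1 holds if $s_{\tilde\beta,\tilde\gamma}=s$ on a set of positive Lebesgue measure.*

*(ii) If the distribution of $X$ is not concentrated on a Lebesgue null set, then the maximisers of $Q$ are exactly $(\tilde\beta^*,\tilde\gamma^*)$ and $(\tilde\gamma^*,\tilde\beta^*)$.*

The proof of Corollary 1 is given in the Appendix.

## 4 The related results and proofs

The earliest version of Theorem 1 known to us is Theorem 1 of [8], where (1) is called the sigmoidal product model. Its proof reduces the problem to one feature and then goes through a list of cases, using limits at $+\infty$ and $-\infty$. The idea of looking at both ends of a line is thus already in [8]. The principle behind Lemma 1 is classical: the extreme exponents of exponential sums add under multiplication (see e.g. Ritt [7]).

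The ingredient which we have not seen used for this problem is identity (2), and it is what removes the cases. The growth rate of $Ue^{ut}+Ve^{vt}$ at one end of the line depends on which exponent is larger, whereas $m$ records only $u+v$. The signs and the order of the slopes therefore play no role. Moreover, the left-hand side of (2) vanishes identically only when two whole linear predictors coincide, so the intercepts need no separate step.

Two other routes suggest themselves. The first is to expand the hypothesis as $A+B+AB=C+D+CD$ and use linear independence of exponentials. One then has to match the slopes $\beta,\gamma,\beta+\gamma$ with $\beta^*,\gamma^*,\beta^*+\gamma^*$. Terms merge when a slope vanishes or when the two slopes are equal, and the intercepts have to be recovered in each of these situations. The proof in Section 3 needs neither the independence theorem nor this matching.

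The second route compares complex poles, as is done for neural networks [10]. Poles determine a nonconstant linear predictor only up to its sign, so a further argument is required. That step depends on the number of factors, since $\sigma(u)=e^u\sigma(-u)$ gives

$$
\sigma(x)\,\sigma(x)\,\sigma(-2x)=\sigma(-x)\,\sigma(-x)\,\sigma(2x).
$$

Thus the analogue of Theorem 1 for three factors is false.

In biostatistics, (1) is known as zero-inflated logistic regression. Diop, Diop and Dupuy [2] proved its identifiability under an exclusion restriction on a continuous feature. Tomo, Eguchi and Yoneoka [9] allow the same features in both factors and also treat mixed continuous and discrete features. Our comparison with [4] and [9] concerns their statements, as we have not examined the appendices which contain their proofs.

## 5 Conclusions

We have shown that identifiability of the double logistic model follows from identity (2) and a count of exponents, for every nonconstant $s$ and in every dimension. The argument relies on the logistic odds being exponential, and it does not address the extension to other response functions mentioned in [4] (Theorem 5 there). It would be of interest to find a similarly short proof in that setting.

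## Appendix: Proof of Corollary 1

(i) A real analytic function on $\mathbb R^p$ which is not identically zero vanishes only on a Lebesgue null set [6]. The function $s_{\tilde\beta,\tilde\gamma}-s$ is real analytic, so it vanishes everywhere and Theorem 1 applies.

(ii) The value $Q(\tilde\beta^*,\tilde\gamma^*)$ is minus the mean entropy of a binary distribution, so it lies in $[-\log2,0]$. Conditioning on $X$ gives

$$
Q(\tilde\beta^*,\tilde\gamma^*)-Q(\tilde\beta,\tilde\gamma)=E\,\mathrm{KL}\big(s(X),s_{\tilde\beta,\tilde\gamma}(X)\big),
$$

where $\mathrm{KL}(q,r)=q\log\frac qr+(1-q)\log\frac{1-q}{1-r}$ is nonnegative and vanishes only for $q=r$. Hence $(\tilde\beta,\tilde\gamma)$ maximises $Q$ if and only if $X$ lies in the closed set $\{s_{\tilde\beta,\tilde\gamma}=s\}$ with probability one. Both pairs in the statement have this property. Conversely, if a pair has this property, then the set has positive Lebesgue measure by the assumption on $X$, and (i) applies. ∎
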